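# Pure Localisation Search on the Witch's Hat

Claude

*Autonomous unpublished manuscript*

### A Short Proof of the One-Dimensional Realisation

**Abstract.** Let $f$ have Lipschitz constant 1 on $[-1,1]$, equal $|x|$ on $[-h,h]$, and be at least $h$ elsewhere, where $0<h\le 1$. Baritompa, Zhang, Mladineo, Wood and Zabinsky showed that Pure Localisation Search, run on $f$ with constant 1, reduces its localisation to the level set in fewer than $6+26/h$ iterations on average. We give a short proof, with the bound $13+14/h$. We also show that their general complexity theorem for Somewhat Adaptive Search is false as worded, and prove it when the mean waiting times are bounded conditionally.

**Key words:** Global optimisation, random search, localisation, Lipschitz function, complexity.

## 1. Introduction

Pure Adaptive Search (PAS), studied in [4] and [7], draws each point uniformly from the region where the objective improves on all earlier values. On Lipschitz problems its expected running time is at most linear in the dimension [7], but the improving region is seldom available.

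Baritompa, Zhang, Mladineo, Wood and Zabinsky [1] responded with a model and an algorithm. The model, Somewhat Adaptive Search (SAS), may pause between improvements; Bulger and Wood [2] later analysed another model with pauses. The algorithm, Pure Localisation Search (PLS), samples from the set not yet excluded by the bounds of Piyavskii [5] and Shubert [6]. The LIPO method of Malherbe and Vayatis [3] uses the same sampling rule, and they bound its error after a given number of evaluations.

Two results carry [1]. The substantial one is its Theorem 4.1, on the "witch's hat" functions described in the abstract, which shows that the algorithm realises the model there. Its proof, the only one we know, uses four facts (three left to the reader), five kinds of progress event, a three-case probability estimate and a negative binomial waiting time. Is this apparatus needed?

We show that it is not. The idea is to count, over the whole infinite run, the evaluations that fall outside the span of the earlier evaluations in the cap $[-h,h]$. Once the best value is at most $h/2$, few of these occur. Any other evaluation either finishes the job or lands in a set at most twice as long as the one being counted. This gives the theorem for the same functions with a smaller bound (Theorem 4.1), and the SAS property with a smaller constant (Corollary 4.1).

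The threshold $h/2$ and the geometric observations behind Facts 2 and 3 below come from Facts 1–4 of [1], and we prove everything we use. What is new is the count. It replaces the progress events, the case analysis and the separate "cap separation" stage.

The other result, Theorem 2.1 of [1], is the one its authors call their main theorem. It cannot be proved as worded, because it is false (Example 2.1). We prove it in two lines under the conditional hypothesis that the original argument tacitly uses (Theorem 2.1).

Section 2 treats SAS and Section 3 describes PLS. Section 4 contains the new proof, and Section 5 compares the bounds with published observations.

## 2. Somewhat Adaptive Search (SAS)

Let $f$ be continuous on a convex, compact, full-dimensional set $S\subset\mathbf R^n$, with minimum $y_*$. A search evaluates $f$ at $X_1,X_2,\ldots$ and obtains $Y_1,Y_2,\ldots$. Iteration $i$ is a *record* if $i=1$, if $Y_i$ is below all earlier values, or if $Y_i=y_*$. Let $R(k)$ be the iteration of the $k$th record, and put $I_k=R(k)-R(k-1)$ for $k\ge2$. Let $N^*(y)$ be the first $i$ with $Y_i\le y$.

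PAS draws its first point uniformly from $S$, and each later point uniformly from the set where $f$ is below the preceding value. It stays put if that set is empty. Write $W_1,W_2,\ldots$ for its values.

**DEFINITION 2.1** ([1]). A search is SAS with constant $\beta\ge1$ if

(i) $E[I_k]\le\beta$ for all $k\ge2$, and

(ii) the sequences $(Y_{R(k)})$ and $(W_k)$ have the same distribution.

Theorem 2.1 of [1] asserts that (i) and (ii) imply (1) below. Its proof applies the bound in (i) after conditioning on the number of records above $y$, which (i) does not permit. It is enough to condition on there being at least $k$ such records.

**THEOREM 2.1.** *Fix $y>y_*$ and $\beta\ge1$. Suppose a search satisfies (ii), and that $E[I_{k+1}\mid Y_{R(k)}>y]\le\beta$ for every $k\ge1$ for which the conditioning event has positive probability. Then*
$$E[N^*(y)]\le\beta\,E[N^*_{PAS}(y)].\tag{1}$$

*Proof.* We follow the usual proof of Wald's identity. Since $N^*(y)=1+\sum_{k\ge1}I_{k+1}\mathbf 1\{Y_{R(k)}>y\}$,
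$$E[N^*(y)]\le1+\beta\sum_{k\ge1}P[W_k>y]\le\beta\Big(1+\sum_{k\ge1}P[W_k>y]\Big)=\beta\,E[N^*_{PAS}(y)].\qquad\square$$

**EXAMPLE 2.1.** Conditions (i) and (ii) alone do not give (1). Take $f(x)=x$ on $[0,1]$ and $y=1/2$, and put $p_k=P[W_k>1/2]>0$. Run PAS, but whenever $W_k>1/2$, re-evaluate the $k$th point $\lfloor1/p_k\rfloor$ times before continuing.

The repetitions are not records, so (ii) holds. Also $E[I_{k+1}]=1+p_k\lfloor1/p_k\rfloor\le2$, so the search is SAS with $\beta=2$. Every repetition precedes the first value at or below $1/2$, whence
$$E[N^*(1/2)]\ge\sum_{k\ge1}p_k\lfloor1/p_k\rfloor\ge\sum_{k\ge1}\tfrac12=\infty .$$
Yet $E[N^*_{PAS}(1/2)]\le2$, since each PAS step reaches $[0,1/2]$ with probability at least $1/2$.

## 3. Pure Localisation Search (PLS)

From now on $S=[-1,1]$, the function $f$ has Lipschitz constant 1, and $\lambda$ denotes length. For $k\ge1$ put
$$\alpha_k=\min_{i\le k}Y_i,\qquad F_k(x)=\max_{i\le k}\big(Y_i-|x-X_i|\big).$$
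The Piyavskii–Shubert envelope $F_k$ has Lipschitz constant 1 and satisfies $F_k\le F_{k+1}\le f$.

**DEFINITION 3.1.** Lipschitz PLS (LPLS) with constant 1 starts from $L_0=S$. Given the past, it draws $X_{k+1}$ uniformly from the *localisation* $L_k$, where
$$L_k=\{x\in S:F_k(x)\le\alpha_k\}\qquad(k\ge1).$$

Thus $L_k$ is what remains of $S$ after removing the open intervals with centres $X_i$ and radii $Y_i-\alpha_k$, as in [1]. The sets $L_k$ decrease, and $L_k$ contains the level set $\{f\le\alpha_k\}$. If the minimisers of $f$ form a null set, then by induction $\alpha_k>y_*$ and $\lambda(L_k)>0$ for all $k$, almost surely.

The next result is a case of [1, Theorem 3.1], which extends [7, Lemma 3.1]. It is needed only for Corollary 4.1.

**THEOREM 3.1.** *If the minimisers of $f$ form a null set, then LPLS satisfies (ii).*

*Proof.* The first point is uniform on $S$. From the $j$th record until the next, the set $G=\{f<Y_{R(j)}\}$ is fixed and lies in the localisation. Given the past, each draw in this period lands in $G$ with probability at least $\lambda(G)/2>0$, and is uniform on $G$ if it does. So the next record occurs almost surely and, given the earlier records, its point is uniform on $G$. This is the rule defining PAS. $\square$

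## 4. Linking SAS to PLS by Counting

*The class of functions*

For $0<h\le1$, let $\mathcal C_h$ consist of the functions on $[-1,1]$ with Lipschitz constant 1 that equal $|x|$ on the *cap* $[-h,h]$ and are at least $h$ on the remainder, the *brim*. The least of them is the witch's hat $w_h(x)=\min(|x|,h)$.

Let $N$ be the least $m$ such that $\alpha_m<h$ and $L_k=[-\alpha_k,\alpha_k]$ for all $k\ge m$. From iteration $N$ onwards, the localisation is the level set. Let $D$ be the number of iterations in the whole run that are not records.

**THEOREM 4.1.** *For LPLS with constant 1 applied to any $f\in\mathcal C_h$,*
$$E[N]\le13+\frac{14}{h}<6+\frac{26}{h}\qquad\text{and}\qquad E[D]\le3+\frac6h .$$

We first record what this says about SAS.

**COROLLARY 4.1.** *For $f\in\mathcal C_h$, LPLS with constant 1 is SAS with $\beta=4+6/h$. Moreover, for every $y>0$,*
$$E[N^*_{LPLS}(y)]\le E[N^*_{PAS}(y)]+3+6/h .$$
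*In particular, (1) holds with this $\beta$.*

*Proof.* Condition (i) follows from $I_k\le1+D$, and (ii) is Theorem 3.1. Reaching $y$ takes at most $D$ iterations besides the records, and the number of records needed is distributed as $N^*_{PAS}(y)$. The last claim follows because $N^*_{PAS}(y)\ge1$. $\square$

*The count*

*Proof of Theorem 4.1.* Suppose that for each $k\ge0$ we have a set $A_k\subseteq L_k$ determined by $X_1,\ldots,X_k$. Write $\#A$ for the number of $k$ with $X_{k+1}\in A_k$. When we specify $A_k$ only for some $k$, it is empty for the others.

**FACT 1.** *For two such sequences and a constant $c$, if $\lambda(A_k)\le c\,\lambda(B_k)$ for all $k$, then $E[\#A]\le c\,E[\#B]$.*

This holds because $E[\#A]=\sum_kE[\lambda(A_k)/\lambda(L_k)]$, the standard identity obtained by conditioning each draw on its past.

Let $T$ be the first $k$ with $\alpha_k\le h/2$. For $k<T$ take $A_k=L_k$ and $B_k=[-h/2,h/2]$. Then $\#A=T$ and $\#B\le1$, so Fact 1 gives
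$$E[T]\le2/h.\tag{2}$$

For $k\ge T$, let $H_k=[v_k,u_k]$ be the smallest interval containing 0 and those of $X_1,\ldots,X_k$ that lie in the cap. An evaluation at a cap point $u$ forces $F_k(x)\ge|u|-|x-u|=|x|$ for $x$ between 0 and $u$. Since $F_k\le f$,
$$F_k(x)=|x|\quad\text{on }H_k.\tag{3}$$
If $u_k>0$, then $u_k$ is an evaluation point, so $u_k\ge\alpha_k$. Define the *outer set* and its length by
$$U_k=L_k\setminus H_k,\qquad e_k=\lambda(U_k)\qquad(k\ge T).$$

**FACT 2.** $E[\#U]\le4+4/h$.

*Proof of Fact 2.* By symmetry it suffices to bound the expected contribution of positive points by $2+2/h$.

A point $X_i>h$ drawn after iteration $T$ has $Y_i\ge h$, so it removes every point at distance less than $h/2$ from it. Hence $(h,1]$ receives at most $1+2(1-h)/h=2/h-1$ points after iteration $T$.

In $(0,h]$, at most one point is drawn while $u_k=0$. Once $u_k>0$, the outer points in $(0,h]$ are those drawn from $J_k=L_k\cap(u_k,h]$. No evaluation has been made in $(u_k,h]$, so $F_k$ is a maximum of affine functions there, and $J_k$ is an interval. If it is non-empty, call its endpoints $a\le b$. Should $X_{k+1}=x$ fall in its right half, meaning $x>(a+b)/2$, then
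$$F_{k+1}(z)\ge2x-z>a\ge u_k\ge\alpha_{k+1}\qquad(x<z\le b),$$
so $J_{k+1},J_{k+2},\ldots$ are empty. The right halves are therefore hit at most once, and Fact 1 gives $E[\#J]\le2$.

The three contributions total $(2/h-1)+1+2=2+2/h$. $\square$

**FACT 3.** *If $k\ge T$ and $|X_{k+1}|<\alpha_k-e_k$, then $N\le k+1$.*

*Proof of Fact 3.* We claim that
$$F_k(x)\ge\min(|x|,\ \alpha_k-e_k)\quad\text{for all }x\in S.$$
By (3) and symmetry we need only consider $x>u_k$. Since $e_k<\alpha_k$, the set $U_k$ cannot contain $(0,\alpha_k]$. Hence $u_k>0$ and $F_k(u_k)=u_k\ge\alpha_k$. Let $p$ be the largest point of $[u_k,x]$ with $F_k(p)\ge\alpha_k$. Then $(p,x]\subseteq U_k$, so $F_k(x)\ge F_k(p)-(x-p)\ge\alpha_k-e_k$, as claimed.

For $j>k$ we have $\alpha_j\le|X_{k+1}|<\alpha_k-e_k$. The claim gives $F_j(x)\ge F_k(x)>\alpha_j$ whenever $|x|>\alpha_j$, so $L_j=[-\alpha_j,\alpha_j]$. $\square$

To finish, consider the *rim* of the level set,
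$$V_k=\{x:\alpha_k-e_k\le|x|\le\alpha_k\}\qquad(k\ge T).$$
It lies in $L_k$ and has length at most $2e_k$, so $E[\#V]\le2E[\#U]$ by Fact 1. By (3), every point of $L_k$ outside $U_k$ satisfies $|x|\le\alpha_k$. So each draw after iteration $T$ lies in $U_k$, lies in $V_k$, or meets the hypothesis of Fact 3. Therefore
$$N\le T+\#U+\#V+1,$$
and (2) and Fact 2 give
$$E[N]\le\frac2h+3\Big(4+\frac4h\Big)+1=13+\frac{14}h .$$
This is less than $6+26/h$ because $h\le1$.

Finally, iteration 1 is a record, and almost surely so is every draw after iteration $T$ that is not in the outer set. Thus $D\le T-1+\#U$, and $E[D]\le3+6/h$. $\square$

## 5. Numerical Comparison

Table I sets the two bounds beside the averages reported for $w_h$ in [1, Table II]. We have run no new experiments.

TABLE I. Mean number of iterations until the localisation is the level set

| $h$ | Observed in [1] | $13+14/h$ | $6+26/h$ |
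|---|---|---|---|
| 1 | 4.8 | 27 | 32 |
| 1/2 | 7.4 | 41 | 58 |
| 1/3 | 9.8 | 55 | 84 |
| 1/4 | 12.1 | 69 | 110 |
| 1/8 | 21.4 | 125 | 214 |

The constants remain generous, but the order $1/h$ is correct. For $w_h$, the $N$ removed intervals each have length at most $2(h-\alpha_N)$, and together they cover a set of length $2(1-\alpha_N)$. Hence $N\ge(1-\alpha_N)/(h-\alpha_N)\ge1/h$.
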